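# Scale-Free Switching Regret with the Optimal Leading Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an online learner pays only a lower-order price for not knowing when the environment changes, how large the losses are, or how long the game lasts. Suppose that an algorithm has static regret $c\sqrt V$ when it is told in advance the sum $V$ of the squared sizes of the losses. We turn it into a scale-free algorithm whose switching regret is at most $\big(c+O(\sqrt{\log(2+c)})\big)\sum_j\sqrt{V_j}$, where $V_j$ is the same sum over the $j$-th segment. The bound holds for all segmentations at once. It contains no logarithm of the horizon and no additive term in the largest loss. For $N$ experts the coefficient is $(1+o(1))\sqrt{(\ln N)/2}$, which is optimal even for a learner that knows the switching times. We also obtain the minimax dynamic regret on Euclidean sets, up to a universal constant, for every sequence of gradient norms.

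## 1 Introduction

In online convex optimization, a learner picks a point $w_t$ from a convex set $K$, sees a convex function $f_t$, and pays $f_t(w_t)$. Static regret compares its total loss with that of the best fixed point. *Switching regret* cuts the $T$ rounds into segments $I_1,\dots,I_k$ and lets the comparator choose a new point in each. It goes back to the problem of tracking the best expert [9] and is a basic measure of performance in changing environments.

Let $s_t$ be the size of the loss in round $t$, for example its range over $K$, and let $V_j=\sum_{t\in I_j}s_t^2$. An oracle that knows the segments and the numbers $V_j$ can start a perfectly tuned static algorithm in each segment. Its regret is at most
$$c\sum_{j=1}^k\sqrt{V_j},\tag{1}$$
where $c$ depends only on the static problem. For $N$ experts, Hedge gives $c=\sqrt{(\ln N)/2}$. We ask how close to (1) a learner can get without any of this knowledge.

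Existing methods fall short in different ways; see Table 1. Scale-free algorithms, whose predictions are unaffected by a rescaling of the losses, handle unknown sizes. AdaHedge [4] and the algorithms of Orabona and Pál [14] do so for $k=1$ and lose a constant factor. Strongly adaptive algorithms [3, 12] handle unknown segments but pay for $\log T$ in each of them. Their gradient-adaptive version [2] also pays, in each segment, a term proportional to a global bound on the gradients. Logarithmic factors also appear in recent scale-free bounds on dynamic regret [11].

The closest result is the RESET algorithm of Pasteris, Hicks, Mavroudis and Herbster [15]. It has regret $O(\sum_j\sqrt{|I_j|})$ for all segmentations, with no logarithm of $T$. However, it needs a bound on the losses and charges every round as if that bound were attained. Its guarantee also multiplies $c$ by a fixed factor larger than one.

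| Algorithm | Must know | Regret bound |
|---|---|---|
| Hedge [1] | $V_1$ | $\sqrt{V_1(\ln N)/2}$, for $k=1$ |
| AdaHedge [4] | nothing | $\sqrt{V_1\ln N}+O(\max_t s_t\ln N)$, for $k=1$ |
| Fixed Share [9, 1] | range, $T$, $k$ | $\sqrt{kT(\ln N+\ln(eT/k))/2}$ |
| Coin betting [12] | range | $O\big(\sum_j\sqrt{\lvert I_j\rvert\ln(NT)}\big)$ |
| RESET [15] | range | $O\big(\sum_j\sqrt{\lvert I_j\rvert\ln N}\big)$ |
| **Ladder [this paper]** | nothing | $\big(\sqrt{(\ln N)/2}+O(\sqrt{\ln\ln N})\big)\sum_j\sqrt{V_j}$ |

*Table 1. Bounds for $N\ge3$ experts. A known range is normalized to one.*

In Section 3 we give a black-box reduction, **Ladder**, that attains (1) with $c$ replaced by $c+O(\sqrt{\log(2+c)})$. To our knowledge, (1) was not previously known to be attainable even up to a constant factor. Since the overhead is additive, Ladder also keeps the leading constant of the static algorithm when $c$ is large. Section 4 applies the reduction to dynamic regret, and Section 5 gives matching lower bounds.

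Ladder is deterministic and does not need the horizon. For one segment and a known range, its bound for experts concerns the gap between any-time and fixed-time regret studied in [7]. We claim no priority for that special case. Our numerical constants are not optimized, and the statements about leading constants are asymptotic.

## 2 Notation and Preliminaries

Let $K$ be a non-empty compact convex subset of a finite-dimensional vector space, and fix $w_0\in K$. The losses come from a family of convex functions on $K$ that is closed under multiplication by positive numbers. Each loss $f$ has a finite *size* $\sigma(f)$ satisfying
$$\sup_K f-\inf_K f\le\sigma(f),\qquad \sigma(af)=a\,\sigma(f)\quad\text{for }a>0 .$$
We write $s_t=\sigma(f_t)$ and $V(I)=\sum_{t\in I}s_t^2$. The learner sees $f_t$, and hence $s_t$, only after choosing $w_t$. An algorithm is *scale-free* if, for every $a>0$, it makes the same predictions on $(af_t)_t$ as on $(f_t)_t$.

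**Regret.** Let $\mathcal U$ be a class of finite sequences in $K$ that contains the constant sequences and is closed under taking contiguous subsequences. The regret on an interval $I$ of rounds is
$$\operatorname{Regret}(I)=\sup_{(u_t)_{t\in I}\in\mathcal U}\ \sum_{t\in I}\big(f_t(w_t)-f_t(u_t)\big).$$
In the applications, $\mathcal U$ consists of the constant sequences unless we say otherwise. A *segmentation* is a partition of $[1,T]=\{1,\dots,T\}$ into intervals. We write $x_+=\max\{x,0\}$.

**Base Algorithms.** A deterministic algorithm $A$ has *constant* $c>0$ if $\operatorname{Regret}([1,T])\le c$ on every finite loss sequence with $V([1,T])\le1$. On other sequences it may output arbitrary points of $K$. A *copy with budget $B$* is a new instance of $A$ that is fed the losses $f_t/B$. If the copy starts in the first round of $I$ and $\sqrt{V(I)}\le B$, its regret on $I$ is at most $cB$.

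**Mixers.** We combine predictions using exponential weights, projected so that no weight becomes too small [10]. Mapping the truncated simplex affinely onto the whole simplex removes the bias caused by the projection. Appendix A gives the construction and the proof of the next lemma.

**Lemma 1 (Mixer).** *Let $n\ge2$, $\Lambda>0$ and $h=\sqrt{(\ln n)/2}+1.2$. Designate one of $n$ options as the default. There is an online algorithm that outputs distributions $q_t$ over the options and has the following property. If each loss vector $\ell_t\in\mathbb R^n$ has range at most $s_t$, then for every interval $J$ and every option $o$,*
$$\sum_{t\in J}\big(\langle q_t,\ell_t\rangle-\ell_{t,o}\big)\le\frac h2\left(\Lambda+\frac{V(J)}{\Lambda}\right).$$
*If $o$ is the default and $J$ begins in the algorithm's first round, the first term in the parentheses can be omitted. The algorithm depends on $\Lambda$ and the losses only through $\ell_t/\Lambda$.*

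We call this algorithm a *mixer with scale $\Lambda$*. The lemma does not require $s_t\le\Lambda$.

## 3 Ladder

Ladder keeps one level for each dyadic scale of regret. A level holds copies of the base algorithm, and a mixer that can follow one of them or defer to the level below. Chains of mixers across time scales appear in [13] and are the basis of RESET [15]. We also use staggered restarts [8, 6], restart times that depend on the data [16], and the abstention device for sleeping experts [5].

Two features make the bound sharp. First, the restarts within a level are dense enough for a single, almost perfectly tuned copy to cover nearly all of a segment. This preserves the leading constant. Second, the mixers keep running when copies restart, and their guarantee holds on every interval. This lets us charge their regret to individual segments, however uneven the losses are.

Let $A$ have constant $c$, and put $m=\lceil 2c\rceil+6$. Define
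$$S_t=\sum_{r=1}^t s_r,\qquad \delta_t=\frac{S_{t-1}}{m\,t^3},\qquad a_t=s_t+\delta_t .$$
The small padding $\delta_t$ allows us to keep only logarithmically many levels.

**Levels.** Let $s_*$ be the first non-zero size. Level $i\in\mathbb Z$ has scale $\Lambda_i=2^is_*$. It is *active* in round $t$ if
$$\delta_t\le\Lambda_i\le S_{t-1}.$$
While $S_{t-1}=0$, no level is active. Afterwards $s_*$ is known, and the active levels form a non-empty set of at most $1+\log_2(mt^3)$ consecutive integers. A level is created from scratch whenever it becomes active, and deleted when it stops being active.

A level has $m^3$ *slots*, arranged in $m^2$ rows of length $m$. A slot predicts the same point as the copy it holds, or $w_0$ if it is empty. The level also has a mixer with scale $\Lambda_i$ over $n=m^3+2$ options. These are the slots, *abstain*, and *pass*. The default is *pass*.

**Launches.** In a *launch*, level $i$ starts $m$ copies with budgets $\Lambda_i/m,2\Lambda_i/m,\dots,\Lambda_i$. They overwrite the next row of slots in cyclic order. A level launches when it is created. If its latest launch was in round $b$, it launches again at the start of the first round $t$ such that
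$$\sum_{r=b}^{t-1}a_r^2\ge(\Lambda_i/m)^2 .$$

**Prediction.** Consider a random descent that starts at the highest active level. At each level it draws an option from the mixer. On a slot, it stops and outputs the prediction of that slot. On *abstain*, it stops without output. On *pass*, it moves one level down, or stops without output if there is no lower active level.

Let $X$ denote the output, and define
$$w_t=\mathbf E[X\mid\text{there is an output}],\qquad \hat\ell_t=\mathbf E[f_t(X)\mid\text{there is an output}].$$
If an output has probability zero, or no level is active, set $w_t=w_0$ and $\hat\ell_t=f_t(w_0)$. These are explicit weighted averages, so no sampling takes place. By convexity, $f_t(w_t)\le\hat\ell_t$.

**Losses of the Options.** The loss vector $\ell^i_t$ of level $i$ is defined from the lowest level upwards. Write $z^i_t=\langle q^i_t,\ell^i_t\rangle$, where $q_t^i$ is the distribution of the mixer. A slot that predicts $x$ has loss $f_t(x)$. The option *abstain* has loss $\hat\ell_t$. The option *pass* has loss $z_t^{i-1}$, or $\hat\ell_t$ at the lowest active level.

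All these numbers lie in $[\inf_K f_t,\sup_K f_t]$, so $\ell_t^i$ has range at most $s_t$. Moreover, $z^i_t$ is the expected loss of a descent from level $i$, if a descent without output is charged $\hat\ell_t$. Hence
$$z^i_t=\hat\ell_t\quad\text{at the highest active level } i.\tag{2}$$

> **Algorithm 1: Ladder**
>
> **Require:** base algorithm $A$ with constant $c$.
>
> For $t=1,2,\dots$:
> 1. Delete the levels that are no longer active and create the newly active ones.
> 2. Perform the launches that are due.
> 3. Predict $w_t$ and observe $f_t$.
> 4. Update every copy with $f_t$, and the mixer of every active level $i$ with $\ell_t^i$.

Multiplying the losses by a positive number multiplies $S_t,\delta_t,a_t$, the scales and the budgets by that number. The active levels, the launch times, and the normalized inputs of all copies and mixers stay the same. So Ladder is scale-free. In round $t$ it maintains $O(m^3\log(mt))$ copies.

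Our main result is the following theorem. Its proof is in Section 3.1.

**Theorem 1 (Regret of Ladder).** *Let the base algorithm have constant $c$, and let*
$$\kappa(c)=10\sqrt{\ln(2c+8)}+17 .$$
*For every loss sequence, every $T$ and every segmentation $I_1,\dots,I_k$, Ladder satisfies*
$$\sum_{j=1}^k\Big(\operatorname{Regret}(I_j)-c\sqrt{V(I_j)}\Big)_+\le\kappa(c)\sum_{j=1}^k\sqrt{V(I_j)} .$$
*In particular,*
$$\sum_{j=1}^k\operatorname{Regret}(I_j)_+\le\big(c+\kappa(c)\big)\sum_{j=1}^k\sqrt{V(I_j)} .\tag{3}$$

Because of the positive parts, negative regret on one segment cannot hide large regret on another. This is stronger than a bound on the switching regret, and we use it in Section 6.

For $N$ experts, $K$ is the probability simplex, the losses are linear, and $s_t$ is the range of the loss vector. Hedge with learning rate $\eta$ has regret at most $(\ln N)/\eta+\eta\sum_ts_t^2/8$, by Hoeffding's lemma [1, Section 2.2]. With $\eta=\sqrt{8\ln N}$ it has constant $\sqrt{(\ln N)/2}$.

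**Corollary 1 (Tracking the Best Expert).** *For $N\ge3$ experts with arbitrary real losses, Ladder over Hedge satisfies, for every segmentation,*
$$\sum_{j=1}^k\operatorname{Regret}(I_j)\le\left(\sqrt{\frac{\ln N}2}+O\big(\sqrt{\ln\ln N}\big)\right)\sum_{j=1}^k\sqrt{V(I_j)} .$$
*The hidden constant is universal. For losses in $[0,1]$, the bound is at most $(1+o(1))\sqrt{kT(\ln N)/2}$ as $N\to\infty$, uniformly in $k$ and $T$.*

Next, let $K$ have diameter $D>0$ in a norm $\|\cdot\|$. Take $f_t=\langle g_t,\cdot\rangle$ and $s_t=D\|g_t\|_*$. Let $\psi:K\to[0,R]$ be lower semi-continuous and $1$-strongly convex. Follow The Regularized Leader (FTRL) with regularizer $\psi/\eta$ has regret at most $R/\eta+\frac\eta2\sum_t\|g_t\|_*^2$; see [14, Lemma 1 and Proposition 2]. With $\eta=D\sqrt{2R}$ it has constant $\sqrt{2R}/D$.

**Corollary 2 (Arbitrary Regularizers).** *Ladder over FTRL satisfies, for every segmentation,*
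$$\sum_{j=1}^k\operatorname{Regret}(I_j)\le\Big(\sqrt{2R}+D\,\kappa\big(\sqrt{2R}/D\big)\Big)\sum_{j=1}^k\sqrt{\sum_{t\in I_j}\|g_t\|_*^2}\;.$$

The coefficient is always $O(\sqrt R)$, since $D\le\sqrt{8R}$ [14, Proposition 1]. It is $(1+o(1))\sqrt{2R}$ when $R/D^2\to\infty$.

### 3.1 Proof of Regret Bound for Ladder

Fix the losses and the segmentation. We may assume that some $s_t$ with $t\le T$ is positive, since otherwise all regrets are zero. Let $h$ be the constant of Lemma 1 for $n=m^3+2$. Define
$$\|I\|=\sqrt{\sum_{t\in I}a_t^2}\quad\text{for an interval }I,\qquad Y=\max_j\|I_j\|>0 .$$

Let $\tau$ be the first round $t\le T$ with $S_{t-1}\ge2Y$, and let $\tau=T+1$ if there is no such round. Then $\tau\ge2$, and
$$S_{\tau-2}<2Y,\qquad S_{\tau-1}=S_{\tau-2}+s_{\tau-1}\le3Y.\tag{4}$$
So the rounds before $\tau$ contribute at most $3Y$ to the regret.

Call an interval *admissible* if it is non-empty and contained in $I_j\cap[\tau,T]$ for some $j$. On an admissible interval $I$ we have $a_t\ge\delta_t>0$, so there is a unique level $i$ with $\|I\|\le\Lambda_i<2\|I\|$. This level is active throughout $I$, because for $t\in I$,
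$$\delta_t\le\|I\|\le\Lambda_i<2Y\le S_{t-1}.\tag{5}$$

A *piece* is a tuple $(J,y,i,o)$. Here $J$ is a non-empty interval, $y\ge\|J\|$ is its *weight*, $i$ is a level that is active throughout $J$ and satisfies $y\le\Lambda_i<2y$, and $o$ is an option of level $i$. We first show that Ladder competes with any sequence of pieces. We then show that good pieces exist.

**Lemma 2 (Routing).** *If the intervals of a collection of pieces partition $[\tau,T]$, then*
$$\sum_{(J,y,i,o)}\ \sum_{t\in J}\big(\hat\ell_t-\ell^i_{t,o}\big)\le3.5\,h\sum_{(J,y,i,o)}y+2hY .$$

*Proof.* Let $i(t)$ and $o(t)$ be the level and the option of the piece that contains $t$. By (2),
$$\hat\ell_t-\ell^{i(t)}_{t,o(t)}=\Big(z_t^{i(t)}-\ell^{i(t)}_{t,o(t)}\Big)+\sum_{\text{active }i>i(t)}\big(z_t^i-z_t^{i-1}\big).$$
Over a piece with weight $y$ and scale $\Lambda$, the first term sums to at most $\frac h2(\Lambda+y^2/\Lambda)$, by Lemma 1.

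The difference $z_t^i-z_t^{i-1}$ is the regret of mixer $i$ against *pass* in round $t$. For each $i$, consider the rounds $t\in[\tau,T]$ in which $i$ is active and $i>i(t)$. Split this set into maximal intervals, which we call *runs*. A single instance of the mixer operates during a run $P$, so the run contributes at most $\frac h2(\Lambda_i+V(P)/\Lambda_i)$.

Since $\sum_{i>i(t)}1/\Lambda_i=1/\Lambda_{i(t)}$, the terms $V(P)/\Lambda_i$ of all runs add up to at most $\sum_{t=\tau}^Ts_t^2/\Lambda_{i(t)}$. This is at most $y^2/\Lambda$ per piece.

To sum the terms $\Lambda_i$, consider a run of level $i$ that begins in round $r$. There are three cases.

1. The level is created in round $r$. The term is then absent, because *pass* is the default.
2. The level is active in round $r-1$, and $r=\tau$. Then $\Lambda_i\le S_{\tau-2}<2Y$. The scales are dyadic, so these terms add up to at most $4Y$.
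3. The level is active in round $r-1$, and $r>\tau$. Maximality of the run gives $i(r-1)\ge i>i(r)$. Thus $r-1$ is the last round of a piece whose level is at least $i$. Charge $\Lambda_i$ to that piece. A piece with scale $\Lambda$ is charged at most once by each level up to its own, so its total charge is at most $2\Lambda$.

Case 2 contributes at most $2hY$. Everything else contributes, per piece, at most
$$\frac h2\left(3\Lambda+\frac{2y^2}{\Lambda}\right)\le3.5\,hy,$$
because the left-hand side is increasing in $\Lambda\in[y,2y]$. ∎

In the next lemma, the round that triggers a launch may overshoot the threshold by an arbitrary factor. As in the analysis of unexpectedly large losses in [14], we bound the regret of that single round by its size.

**Lemma 3 (Peeling).** *Let $I$ be admissible and let $(u_t)_{t\in I}\in\mathcal U$. Then $I$ can be partitioned into pieces whose weights sum to at most $\frac m{m-2}\|I\|$, such that each piece $(J,y,i,o)$ satisfies*
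$$\sum_{t\in J}\big(\ell^i_{t,o}-f_t(u_t)\big)\le(c+2)\,y .$$

*Proof.* Let $y=\|I\|$ and let $i$ be the level with $y\le\Lambda_i<2y$. By (5), it is active throughout $I$. Let $e$ be the last round of $I$. Let $b$ be the first round of $I$ in which level $i$ launches, with $b=e+1$ if there is none. Put
$$J=I\cap[b-1,e],\qquad I'=I\setminus J .$$
The interval $J$ is non-empty.

We first choose a slot for $J$. If $b=e+1$, then $J=\{e\}$ and any slot has regret at most $s_e\le y$. Otherwise, among the copies launched in round $b$, take the one with the smallest budget $B\ge y$. It exists because $\Lambda_i\ge y$, and
$$B\le y+\Lambda_i/m\le(1+2/m)\,y .$$

This copy keeps its slot through round $e$. Indeed, it is overwritten only after $m^2$ further launches. If that happened in a round $t\le e$, we would have $\sum_{r=b}^{t-1}a_r^2\ge\Lambda_i^2\ge\|I\|^2$, which is impossible since $a_t>0$. Hence its slot has regret at most $cB$ on $[b,e]$. Round $b-1$, if it belongs to $I$, adds at most $s_{b-1}\le y$. As $2c\le m$, the total is at most $(c+2)y$.

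Now suppose that $I'$ is non-empty. Level $i$ does not launch in any round of $I'\cup\{b-1\}$. At the start of round $b-1$, its latest launch therefore precedes $I$, and the threshold has not been reached. This gives
$$\|I'\|<\frac{\Lambda_i}m<\frac2m\|I\| .$$
Repeat the construction on the admissible interval $I'$. The process ends because each step removes at least one round. The weights sum to at most $\|I\|\sum_{r\ge0}(2/m)^r=\frac m{m-2}\|I\|$. ∎

*Proof of Theorem 1.* Let $\mathcal J$ be the set of $j$ with $\operatorname{Regret}(I_j)>c\sqrt{V(I_j)}$. For each $j\in\mathcal J$, fix a comparator $(u_t)_{t\in I_j}\in\mathcal U$.

We cover each non-empty interval $I=I_j\cap[\tau,T]$ by pieces. If $j\in\mathcal J$, we use Lemma 3. If $j\notin\mathcal J$, we use one piece with weight $\|I\|$ and option *abstain*. This is a valid piece by (5), and it contributes zero to the left-hand side of Lemma 2.

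The choice of $m$ gives $\frac m{m-2}\le\frac75$ and $(c+2)\frac m{m-2}\le c+3$. We add (4), Lemma 2 and Lemma 3, use $f_t(w_t)\le\hat\ell_t$, and take the supremum over the comparators. The result is
$$
\begin{aligned}
\sum_{j\in\mathcal J}\operatorname{Regret}(I_j)
&\le3Y+2hY+4.9\,h\sum_{j=1}^k\|I_j\|+(c+3)\sum_{j\in\mathcal J}\|I_j\|\\
&\le c\sum_{j\in\mathcal J}\|I_j\|+(6+6.9h)\sum_{j=1}^k\|I_j\| .
\end{aligned}
$$

It remains to remove the padding. Let $Q=\sum_j\sqrt{V(I_j)}$. The triangle inequality gives $\|I_j\|\le\sqrt{V(I_j)}+\sum_{t\in I_j}\delta_t$. Every size is at most $Q$, so $S_{t-1}\le tQ$ and
$$\sum_{t=1}^T\delta_t\le\frac Qm\sum_{t\ge2}\frac1{t^2}\le\frac{2Q}{3m}.$$
Using $m\ge2c$ and $m\ge7$, we obtain
$$\sum_{j\in\mathcal J}\Big(\operatorname{Regret}(I_j)-c\sqrt{V(I_j)}\Big)\le\left(\frac13+\frac{23}{21}(6+6.9h)\right)Q\le(7+8h)\,Q .$$
Finally, $m^3+2\le(2c+8)^3$. Hence $h\le\sqrt{1.5\ln(2c+8)}+1.2$, and $7+8h\le\kappa(c)$. ∎

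## 4 Dynamic Regret

We now let the comparator move in every round. Let the norm be Euclidean, let $K$ have diameter $D>0$, and take $f_t=\langle g_t,\cdot\rangle$ and $s_t=D\|g_t\|$. The *path length* of $u_1,\dots,u_T$ is $\sum_{t<T}\|u_{t+1}-u_t\|$.

Projected gradient descent with step sizes $\eta_t>0$ has regret against $u_1,\dots,u_T$ at most
$$\mathcal B(\eta,u)=\frac{D^2}2\left(\frac1{\eta_1}+\sum_{t<T}\Big(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Big)_+\right)+D\sum_{t<T}\frac{\|u_{t+1}-u_t\|}{\eta_t}+\sum_{t=1}^T\frac{\eta_t\|g_t\|^2}2 .\tag{6}$$
This follows from the analysis of Zinkevich [18], which we recall in Appendix B.

Let $\mathcal U$ be the class of sequences with path length at most $D$. By (6), gradient descent with the fixed step size $\sqrt3D^2$ has constant $c=\sqrt3$ for this class. In this section Ladder uses that base algorithm, for which $c+\kappa(c)\le35$. Both corollaries below are proved in Appendix B.

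For $\rho_1,\dots,\rho_T\ge0$, define
$$\Phi_k(\rho_1,\dots,\rho_T)=\max\ \sum_j\sqrt{\sum_{t\in I_j}\rho_t^2}\;,$$
where the maximum is over segmentations with at most $k$ segments.

**Corollary 3 (Dynamic Regret).** *Let $u_1,\dots,u_T\in K$ have path length at most $P$, and let $k=1+\lfloor P/D\rfloor$. Ladder satisfies*
$$\sum_{t=1}^T\langle g_t,w_t-u_t\rangle\le35\,D\,\Phi_k\big(\|g_1\|,\dots,\|g_T\|\big).$$

By Cauchy–Schwarz, $\Phi_k\le\sqrt{k\sum_t\|g_t\|^2}$. So the corollary contains the worst-case rate of [17] and the gradient-adaptive rate of [2] over the whole horizon, without logarithms or a known Lipschitz constant.

It can also be polynomially better. Suppose that $k=\sqrt T$, one gradient has norm $T^{3/4}$, and the others have norm one. Then $\Phi_k\le2T^{3/4}$, whereas $\sqrt{k\sum_t\|g_t\|^2}\ge T$. Section 5 shows that $D\Phi_k$ is the minimax rate for every sequence of norms.

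Ladder also matches the guarantee of every step-size schedule, including non-monotone schedules chosen in hindsight.

**Corollary 4 (Step-Size Schedules).** *For all $u_1,\dots,u_T\in K$, Ladder satisfies*
$$\sum_{t=1}^T\langle g_t,w_t-u_t\rangle\le280\inf_{\eta_1,\dots,\eta_T>0}\mathcal B(\eta,u).$$

## 5 Lower Bound

Lower bounds follow by concatenating hard instances of the static problem. Let $c^*$ be the infimum of the constants of all base algorithms, and assume that it is finite. We state the bounds for deterministic algorithms. They extend to the expected regret of randomized algorithms, since replacing a prediction by its mean cannot increase the expected value of a convex loss. The proof is in Appendix C.

**Theorem 2 (Lower Bound).** *The following statements hold for every algorithm.*

1. *For all $B_1,\dots,B_k>0$ and $\varepsilon>0$, there are a loss sequence and a segmentation such that $\sqrt{V(I_j)}\le B_j$ and $\operatorname{Regret}(I_j)\ge(c^*-\varepsilon)B_j$ for every $j$.*

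2. *Let $K$ have diameter $D$ in a norm $\|\cdot\|$. For every segmentation and all $\rho_1,\dots,\rho_T\ge0$, there are linear losses with $\|g_t\|_*=\rho_t$ such that, against constant comparators in each segment,*
$$\sum_j\operatorname{Regret}(I_j)\ge\frac D{\sqrt8}\sum_j\sqrt{\sum_{t\in I_j}\rho_t^2}\;.$$

3. *For every $\varepsilon>0$ and every sufficiently large number $N$ of experts, there is a length $L=L(\varepsilon,N)$ with the following property. For every segmentation whose segments have at least $L$ rounds, some losses in $\{0,1\}^N$ force*
$$\sum_j\operatorname{Regret}(I_j)\ge(1-\varepsilon)\sqrt{\frac{\ln N}2}\sum_j\sqrt{|I_j|}\;.$$

Part 3 shows that the leading constant of Corollary 1 is optimal, even when the segmentation and the range are known. Part 2 shows that Corollary 3 is optimal up to a universal factor for every $P$ and every sequence of norms. To see this, apply it to the segmentation that attains $\Phi_k$. A comparator that is constant on each of its segments has path length at most $(k-1)D\le P$.

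For a general problem, let $C^*$ be the infimum of the numbers $C$ for which a single algorithm guarantees $\sum_j\operatorname{Regret}(I_j)\le C\sum_j\sqrt{V(I_j)}$ on all loss sequences and all segmentations. Part 1 and Theorem 1 give
$$c^*\le C^*\le c^*+10\sqrt{\ln(2c^*+8)}+17 .$$
Thus $C^*/c^*\to1$ along every sequence of problems with $c^*\to\infty$.

The two constants need not be equal. For two experts, gradient descent on the weight of the first expert, started at $1/2$ with step size $1/2$, shows that $c^*\le1/2$. On the other hand, Harvey et al. [7] prove that the optimal any-time regret for two experts with losses in $[0,1]$ is $\frac\gamma2\sqrt t$, where $\gamma\approx1.307$. Hence $C^*\ge0.65$. We have not determined the exact order of the gap:

> *Is $C^*-c^*$ bounded by a universal constant, or can it grow like $\sqrt{\log c^*}$?*

## 6 Smooth Losses and Heavy Tails

Since Ladder needs no information about the sizes of the losses, any assumption that controls them gives a regret bound without retuning. We give two examples. In both, the algorithm of Section 4 is run on gradients, and $C=35$.

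First, let the losses $F_t$ be convex, non-negative and $\beta$-smooth on the whole space, so that $\|\nabla F_t\|^2\le2\beta F_t$. Put
$$L_j=\min_{u\in K}\sum_{t\in I_j}F_t(u),\qquad r_j=\Big(\sum_{t\in I_j}F_t(w_t)-L_j\Big)_+ .$$
Convexity, (3) and the inequality of arithmetic and geometric means give
$$\sum_jr_j\le CD\sum_j\sqrt{2\beta(L_j+r_j)}\le\sum_j\Big(CD\sqrt{2\beta L_j}+\frac{r_j}2+C^2D^2\beta\Big).$$
Rearranging, the switching regret is $O\big(D\sum_j\sqrt{\beta L_j}+k\beta D^2\big)$. This removes the logarithmic factors that arise from summing the interval bounds of [16], and it requires no knowledge of $\beta$.

Second, fix convex functions $F_t$ and a comparator sequence of path length at most $P$. Suppose that $g_t$ is a conditionally unbiased subgradient of $F_t$ at $w_t$, with $\mathbf E\|g_t\|^p\le G^p$ for some $p\in(1,2]$. The segmentation in the proof of Corollary 3 depends only on the comparator. So the expected dynamic regret is at most
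$$CD\sum_j\mathbf E\Big(\sum_{t\in I_j}\|g_t\|^p\Big)^{1/p}\le CDG\sum_j|I_j|^{1/p}\le CDG\,(1+P/D)^{1-1/p}\,T^{1/p}.$$
The algorithm knows none of $p$, $G$, $P$ and $T$.

## A Proofs for Preliminaries

*Proof of Lemma 1.* Put
$$x=\ln n,\qquad\alpha=\frac1{2+x},\qquad H=\sqrt{\frac{\ln(n/\alpha)}2},\qquad\eta=\frac{4H}\Lambda .$$
The map $\phi(q)=(1-\alpha)q+(\alpha/n)\mathbf 1$ is a bijection from the simplex onto the set $\Pi$ of distributions whose entries are all at least $\alpha/n$. Let $p_1$ be the image of the point mass on the default option.

In round $t$, the algorithm outputs $q_t=\phi^{-1}(p_t)$. It then forms the distribution $p'_t$ with entries proportional to $p_{t,o}e^{-\eta\ell_{t,o}}$, and sets
$$p_{t+1}=\operatorname*{argmin}_{p\in\Pi}\mathrm{KL}(p\,\|\,p_t').$$

Fix an option $o$, and let $v\in\Pi$ be the image of the point mass on $o$. The Pythagorean inequality for relative entropy and Hoeffding's lemma give
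$$
\begin{aligned}
\mathrm{KL}(v\|p_{t+1})-\mathrm{KL}(v\|p_t)
&\le\mathrm{KL}(v\|p'_t)-\mathrm{KL}(v\|p_t)\\
&=\eta\langle v,\ell_t\rangle+\ln\sum_{o'}p_{t,o'}e^{-\eta\ell_{t,o'}}\\
&\le\eta\langle v-p_t,\ell_t\rangle+\frac{\eta^2s_t^2}8 .
\end{aligned}
$$
Also, $\langle p_t-v,\ell_t\rangle=(1-\alpha)(\langle q_t,\ell_t\rangle-\ell_{t,o})$. Summing over an interval $J$ with first round $r$ yields
$$\sum_{t\in J}\big(\langle q_t,\ell_t\rangle-\ell_{t,o}\big)\le\frac1{1-\alpha}\left(\frac{\mathrm{KL}(v\|p_r)}\eta+\frac{\eta V(J)}8\right).$$
The divergence is at most $\ln(n/\alpha)=2H^2$, and it is zero if $r=1$ and $o$ is the default. This proves both claims with $H/(1-\alpha)$ in place of $h$.

To bound this number, note that $x\ge\ln2$ implies $e^{\sqrt{2x}}\ge1+\sqrt{2x}+x\ge2+x$. Hence $H^2\le x/2+\sqrt{x/2}$, and so $H\le\sqrt{x/2}+1/2$. Therefore
$$\frac H{1-\alpha}=H+\frac H{1+x}\le\sqrt{\frac x2}+\frac12+\frac1{2\sqrt2}+\frac1{2(1+\ln2)}\le h .$$
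∎

## B Proofs for Dynamic Regret

*Proof of (6).* Let $x_t$ be the iterates of gradient descent. The projection onto $K$ is non-expansive, so
$$\langle g_t,x_t-u_t\rangle\le\frac{\|x_t-u_t\|^2-\|x_{t+1}-u_t\|^2}{2\eta_t}+\frac{\eta_t\|g_t\|^2}2 .$$
For $t<T$ we have $\|x_{t+1}-u_t\|^2\ge\|x_{t+1}-u_{t+1}\|^2-2D\|u_{t+1}-u_t\|$. Substitute this, sum over $t$, and use $0\le\|x_t-u_t\|^2\le D^2$. ∎

*Proof of Corollary 3.* Cut $[1,T]$ from left to right into maximal intervals on which the comparator has path length at most $D$. Every such interval $[b,e]$, except the last, satisfies $\sum_{t=b}^e\|u_{t+1}-u_t\|>D$. These sums involve disjoint sets of terms, so there are at most $1+\lfloor P/D\rfloor$ intervals. On each of them the comparator belongs to $\mathcal U$. Now apply (3). ∎

*Proof of Corollary 4.* Fix a schedule. Put $\lambda_t=1/\eta_t$, $\lambda_{T+1}=0$ and $u_{T+1}=u_T$. Cut $[1,T]$ from left to right into maximal intervals $[b,e]$ on which the comparator has path length at most $D$ and $\lambda_t\in[\lambda_b/2,2\lambda_b]$. On each of them,
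$$D\sqrt{\sum_{t=b}^e\|g_t\|^2}\le D^2\lambda_b+\sum_{t=b}^e\frac{\|g_t\|^2}{4\lambda_b}\le D^2\lambda_b+\sum_{t=b}^e\frac{\eta_t\|g_t\|^2}2 .\tag{7}$$

Every interval satisfies $|\lambda_{e+1}-\lambda_b|>\lambda_b/2$ or $\sum_{t=b}^e\|u_{t+1}-u_t\|>D$. This follows from maximality, or from $\lambda_{T+1}=0$ for the last interval. In both cases,
$$\lambda_b\le2\sum_{t=b}^e\left(|\lambda_{t+1}-\lambda_t|+\frac{\lambda_t\|u_{t+1}-u_t\|}D\right).$$
Moreover, $\sum_{t=1}^T|\lambda_{t+1}-\lambda_t|=\lambda_1+2\sum_{t<T}(\lambda_{t+1}-\lambda_t)_+$. Hence the right-hand sides of (7) add up to at most $8\mathcal B(\eta,u)$. Applying (3) gives the factor $35\cdot8=280$. ∎

## C Lower Bound Proof

*Proof of Theorem 2.* For Part 1, suppose that the first $j-1$ segments have been fixed. The continuation of the algorithm, with its inputs multiplied by $B_j$, is a deterministic algorithm. By the definition of $c^*$, it has regret at least $c^*-\varepsilon$ on some sequence whose squared sizes sum to at most one. Multiply this sequence by $B_j$ and use it as segment $j$.

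For Part 2, we use [14, Theorem 3]. It states that for every algorithm and all prescribed norms $\rho_t$, there are linear losses with those norms on which the static regret is at least $\frac D{\sqrt8}\sqrt{\sum_t\rho_t^2}$. Apply it to the continuation of the algorithm on each segment in turn.

For Part 3, draw all losses independently and uniformly from $\{0,1\}$. The algorithm has expected loss $1/2$ in every round. On a segment of length $l$, its expected regret is therefore
$$\frac12\,\mathbf E\max_{i\le N}\sum_{t=1}^{l}\xi_{t,i},$$
where the $\xi_{t,i}$ are independent random signs. As $l\to\infty$, this quantity divided by $\sqrt l$ tends to $\frac12\mathbf E\max_{i\le N}Z_i$, where the $Z_i$ are independent standard Gaussian variables. In addition, $\mathbf E\max_{i\le N}Z_i/\sqrt{2\ln N}\to1$ as $N\to\infty$. Both limits can be found in [1, Section 3.7 and Appendix A].

Choose $N$, and then $L$, so large that every segment of length $l\ge L$ has expected regret at least $(1-\varepsilon)\sqrt{l(\ln N)/2}$. Sum over the segments. Some realization of the losses attains at least the expected value of this sum. ∎
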